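\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{automata}

\newcommand{\bsigma}{\bar{\sigma}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Occ}{\mathsf{Occ}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\out}[2]{\langle #1\rangle_{#2}}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{pb}{Problem}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\title{A Short Proof that SPE Constrained Existence\\ in Parity Games is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brice, Raskin and van den Bogaard proved that it is $\NP$-complete to decide whether a multiplayer turn-based parity game on a finite graph has a pure subgame-perfect equilibrium (SPE) whose payoff lies between two given thresholds. We give a short, self-contained proof, which uses no negotiation function, no auxiliary zero-sum game and no determinacy theorem. We take an arbitrary SPE and shrink it. First, one edge at a time, we make all the deviations along that edge lead to the same continuation. Second, we replace each of the few remaining plays by a short lasso. The result is an SPE with the same payoff and polynomial memory, which can be guessed and checked.
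\end{abstract}

\section{Introduction}

In a \emph{Nash equilibrium}, no player gains by being the only one to change strategy. When a game is played in successive moves, such an equilibrium may rest on a threat that its author would prefer not to carry out. \emph{Subgame-perfect equilibria} (SPEs) exclude those threats, by imposing the equilibrium condition after every history.

We consider pure strategies in turn-based games on finite graphs, where each player has a parity objective. These games always have an SPE~\cite{Ummels}, so the algorithmic question is whether they have one in which some given players win and some others lose. This is the \emph{SPE constrained existence problem}. Brice, Raskin and van den Bogaard~\cite{BRB22} showed that it is $\NP$-complete, when the players and the colors are part of the input.

The hard part is membership in $\NP$, and their proof of it has several layers. SPE outcomes are characterized by the fixed points of a \emph{negotiation function}~\cite{BRBmp}. The values of that function are given by zero-sum games on infinite arenas. Those games are shown to be equivalent to finite ones, to which a memoryless determinacy theorem~\cite{Kop} is applied. Finally, the resulting strategies are checked on \emph{deviation graphs}.

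\paragraph*{Main contributions}

We prove the same theorem (Theorem~\ref{thm_main}) by working on the equilibrium itself. We draw a strategy profile as a graph with two kinds of arcs: \emph{steps}, for the prescribed moves, and \emph{jumps}, for the deviations. The payoff promised in each subgame depends only on the steps, and the jumps along an edge $e$ can be used only by the player who controls the source of $e$. Hence we can move those jumps without any effect on the incentives of the other players. A brief argument shows that they can all be sent to one node without helping that player either (Lemma~\ref{lm_redirect}).

Once every edge has been treated, the equilibrium consists of one initial play and one play per edge, and we shorten each of them to a lasso. Every intermediate object describes an SPE, so there is no need to characterize SPE outcomes by a fixed point and then to rebuild an equilibrium from it. We also obtain an explicit bound: in a parity game with vertex set $V$ and edge set $E$, every SPE payoff is the payoff of an SPE with at most $2|V|^2(|E|+1)$ memory states (Theorem~\ref{thm_small}).

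The only outside result that we use is the $\NP$-hardness of \textsc{Sat}. We do not revisit the other results of~\cite{BRB22}, which concern the negotiation function, fixed-parameter tractability and LTL verification.

\paragraph*{Related works}

The closest work is~\cite{BRB22}. Brice's thesis~\cite[Chapters~4 and~5]{Brice} also proceeds through negotiation games and reduced strategies. The infinite zero-sum game used there goes back to Flesch and Predtetchinski~\cite{FP}. We borrow from~\cite{BRB22} the idea that a play may be replaced by a lasso whose prefixes have the same last vertices and the same sets of visited vertices: Lemma~\ref{lm_lasso} is a one-sided version of their lemma on reduced plays, and the substitution in the proof of Theorem~\ref{thm_small} has a counterpart in their treatment of reduced strategies.

The lower bound is due to Gr\"adel and Ummels~\cite{GU}, who also gave an exponential-time algorithm. We use the variant of their reduction found in~\cite{BRB22}, and only verify it directly.

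Profiles that restart a fixed punishment after each deviation were introduced by Abreu~\cite{Abreu} for discounted repeated games. On graphs, Brihaye, Bruy\`ere, Goeminne and Raskin~\cite{BBGR} use families of lassos of this kind as certificates for \emph{weak} SPEs, which need only resist finitely many deviations. Lemma~\ref{lm_redirect} handles infinitely many. Its proof adapts to equilibria a device familiar from inductive proofs of memoryless determinacy, that of forgetting the past at each return to a chosen position; see~\cite{EM,BSV,Kop}. That a finite-memory profile can be checked in polynomial time is shown in~\cite{BRB23}; we include the few lines needed here.

\paragraph*{Structure of the paper}

Section~\ref{sec_background} fixes the definitions. Section~\ref{sec_schemes} represents SPEs as graphs and redirects their jumps. Section~\ref{sec_algo} makes those graphs small and derives the upper bound. Section~\ref{sec_lower} gives the lower bound and concludes the proof.

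\section{Background}\label{sec_background}

\begin{defi}[Parity game]
A \emph{parity game} $G$ consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ in which every vertex has a successor, an initial vertex $v_0$, a partition $(V_i)_{i\in\Pi}$ of $V$, and a color function $\kappa_i\colon V\to\mathbb N$ for each player $i$. Player $i$ \emph{controls} the vertices of $V_i$. The game is a \emph{coB\"uchi game} if all colors are $1$ or $2$.
\end{defi}

We write $n=|V|$. Vertices that are not reachable from $v_0$ play no role, so we assume that there are none.

\begin{defi}[Play, history, payoff]
A \emph{play} is an infinite path in $(V,E)$, and a \emph{history} is a finite path with at least one vertex. We write $\last(h)$ for the last vertex of a history $h$, $\Occ(h)$ for the set of its vertices, and $\Inf(\rho)$ for the set of vertices that a play $\rho$ visits infinitely often. Player $i$ \emph{wins} $\rho$, written $\mu_i(\rho)=1$, if $\min\kappa_i(\Inf(\rho))$ is even. Otherwise $i$ \emph{loses} $\rho$, and $\mu_i(\rho)=0$. The \emph{payoff} of $\rho$ is $\mu(\rho)=(\mu_i(\rho))_{i\in\Pi}$.
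\end{defi}

The payoff depends only on $\Inf(\rho)$. In particular, adding or removing a finite prefix does not change it.

\begin{defi}[Strategy profile, SPE]
A \emph{strategy profile} $\bsigma$ maps each history $h$ from $v_0$ to a successor of $\last(h)$. Its restriction to the histories that end in $V_i$ is the \emph{strategy} $\sigma_i$ of player $i$, and $(\bsigma_{-i},\sigma'_i)$ is the profile in which $\sigma_i$ has been replaced by $\sigma'_i$. We write $\out{\bsigma}{h}$ for the play that begins with $h$ and then follows $\bsigma$. The \emph{outcome} of $\bsigma$ is $\out{\bsigma}{v_0}$. The profile is an \emph{SPE} if
\[
\mu_i\big(\out{\bsigma_{-i},\sigma'_i}{h}\big)\le\mu_i\big(\out{\bsigma}{h}\big)
\]
for every history $h$ from $v_0$, every player $i$ and every strategy $\sigma'_i$ of $i$.
\end{defi}

\begin{ex}\label{ex_game}
In Figure~\ref{fig_game}, Circle controls $a$, and Square controls the other vertices and wins every play. Let Circle always move to $d$. Let Square move to $a$ at the first visit to $b$, and to $c$ at all later visits. In every subgame, whatever Circle does, the play ends in $d$ or visits $c$ infinitely often, and she loses. This profile is therefore an SPE.
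\end{ex}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=latex,initial text={},every state/.style={minimum size=7mm}]
\node[state,rectangle,label=below:{$1$}] (d) at (-2.2,0) {$d$};
\node[state,initial above,label=below:{$2$}] (a) at (0,0) {$a$};
\node[state,rectangle,label=below:{$2$}] (b) at (2.4,0) {$b$};
\node[state,rectangle,label=below:{$1$}] (c) at (4.6,0) {$c$};
\path (a) edge (d) (d) edge[loop left] (d)
      (a) edge[bend left=12] (b) (b) edge[bend left=12] (a)
      (b) edge (c) (c) edge[bend right=35] (a);
\end{tikzpicture}
\caption{A coB\"uchi game, with the colors of Circle. All the colors of Square are $2$.}
\label{fig_game}
\end{figure}

\begin{pb}[SPE constrained existence problem]
The input is a parity game and two vectors $\bar x,\bar y\in\{0,1\}^\Pi$. Decide whether some SPE has an outcome $\rho$ with $x_i\le\mu_i(\rho)\le y_i$ for all $i\in\Pi$.
\end{pb}

We will use one elementary property of parity objectives. A history $h$ is \emph{even} or \emph{odd} for player $i$ according to the parity of $\min\kappa_i(\Occ(h))$.

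\begin{lm}\label{lm_pieces}
Let $\rho=h^0h^1\cdots$ be a play cut into infinitely many histories. If all but finitely many of them are even for $i$, then $i$ wins $\rho$. If all but finitely many are odd for $i$, then $i$ loses $\rho$.
\end{lm}

\begin{proof}
For $k$ large enough, $\Occ(h^k)\subseteq\Inf(\rho)$. Each vertex of $\Inf(\rho)$ occurs in infinitely many $h^k$. Hence $\min\kappa_i(\Occ(h^k))=\min\kappa_i(\Inf(\rho))$ for infinitely many $k$.
\end{proof}

\section{Schemes in parity games}\label{sec_schemes}

\subsection{Schemes, stability, and link with SPEs}

\begin{defi}[Scheme]
A \emph{scheme} is a directed multigraph, possibly infinite, in which each node lies \emph{over} a vertex of $G$. It has an initial node $q_0$, over $v_0$. The arcs that leave a node over $u$ are:
\begin{itemize}
\item one \emph{step}, to a node over some successor of $u$;
\item for each edge $uw\in E$, one \emph{$uw$-jump}, to a node over $w$.
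\end{itemize}
A step and a jump are different arcs, even if they have the same endpoints.
\end{defi}

Following jumps from $q_0$ shows that there is a node over every vertex. A path in a scheme projects to a path in $G$, and we apply to it the notation $\Occ$ and $\Inf$ and the words won, lost, even and odd through that projection. To \emph{cut} a path at some of its jumps is to delete those arcs; the resulting \emph{pieces} partition its sequence of nodes.

\begin{defi}[Run, stability]
The \emph{run} of a node is the infinite path from that node made only of steps. The \emph{outcome} of a scheme is the projection of the run of $q_0$. A node is \emph{$i$-losing} if player $i$ loses its run. An \emph{$i$-path} is a path all of whose jumps leave nodes over $V_i$. A scheme is \emph{stable} if each player $i$ loses every infinite $i$-path that starts at an $i$-losing node.
\end{defi}

Stability is a restatement of subgame perfection.

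\begin{lm}\label{lm_spe}
The outcomes of SPEs are exactly the outcomes of stable schemes.
\end{lm}

\begin{proof}
Let $\bsigma$ be an SPE. Take as nodes the histories from $v_0$, with $q_0=v_0$. A history $h$ that ends in $u$ lies over $u$, its step leads to $h\bsigma(h)$, and its $uw$-jump leads to $hw$. Up to a finite prefix, the run of $h$ projects to $\out{\bsigma}{h}$, and each infinite $i$-path from $h$ projects to $\out{\bsigma_{-i},\sigma'_i}{h}$ for some $\sigma'_i$. So this scheme is stable, and it has the same outcome as $\bsigma$.

Conversely, take a stable scheme, and assign a node $q(h)$ over $\last(h)$ to each history $h$ from $v_0$, starting with $q(v_0)=q_0$. If $h$ ends in $u$, then $q(hw)$ is the target of the step from $q(h)$ when that target lies over $w$, and the target of the $uw$-jump from $q(h)$ otherwise. Let $\bsigma(h)$ be the vertex under the target of the step from $q(h)$. After $h$, the play $\out{\bsigma}{h}$ follows the run of $q(h)$, and every play $\out{\bsigma_{-i},\sigma'_i}{h}$ follows an $i$-path from $q(h)$. If $i$ loses the former, then $i$ loses the latter by stability. So $\bsigma$ is an SPE, and it has the same outcome as the scheme.
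\end{proof}

The profile built in the second half of this proof only needs to remember $q(h)$: its memory states are the nodes of the scheme.

\subsection{Redirecting the jumps}

The next lemma is the heart of the proof.

\begin{lm}\label{lm_redirect}
Let $\Sc$ be a stable scheme and let $e=uw$ be an edge. There is a node $t$ over $w$ such that redirecting all the $e$-jumps to $t$ yields a stable scheme.
\end{lm}

\begin{proof}
Let $i$ be the player who controls $u$. Redirecting the $e$-jumps changes no run, and no $j$-path with $j\ne i$. So we only have to consider the $i$-paths that start at $i$-losing nodes. In $\Sc$, such a path visits only $i$-losing nodes: if we stop it at any node and continue with the run of that node, we get an infinite $i$-path, which $i$ loses by stability.

Let $T$ be the set of $i$-losing nodes over $w$. If $T$ is empty, then those paths never reach a node over $u$, since the $e$-jump from it would lead into $T$. They are then unaffected by the redirection, and any $t$ will do. Assume now that $T$ is not empty. We claim that some $t\in T$ has the following property:
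\begin{equation}\label{eq_odd}
\text{every finite $i$-path of $\Sc$ from $t$ to a node over $u$ is odd for $i$.}\tag{$*$}
\end{equation}
Otherwise, from each node of $T$ we can follow an even $i$-path to a node over $u$, and then take the $e$-jump, which leads back into $T$. Repeating this forever produces an $i$-path from an $i$-losing node that $i$ wins, by Lemma~\ref{lm_pieces}. This contradicts the stability of $\Sc$.

Redirect the $e$-jumps to such a node $t$. In the new scheme, take an infinite $i$-path from an $i$-losing node, and cut it at its $e$-jumps. Every piece is an $i$-path of $\Sc$, and all the pieces but the first start at $t$. If there are finitely many pieces, the last one is infinite and starts at an $i$-losing node, so $i$ loses it by the stability of $\Sc$. If there are infinitely many, all but the first are odd by~\eqref{eq_odd}, and Lemma~\ref{lm_pieces} applies. In both cases, $i$ loses the whole path.
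\end{proof}

\begin{ex}\label{ex_redirect}
Consider the scheme of histories of the SPE of Example~\ref{ex_game}, and let $e=ab$. The set $T$ contains both $ab$ and $abab$. Redirecting the $e$-jumps to $ab$ would let Circle produce the play $(ab)^\omega$, which she wins. The node $abab$ satisfies~\eqref{eq_odd}, because its step leads to a node over $c$.
\end{ex}

\section{Algorithm}\label{sec_algo}

\subsection{Short lassos and small schemes}

A \emph{lasso} is a play of the form $h\ell^\omega$, where $h$ may be empty. Its \emph{length} is the number of positions in $h\ell$.

\begin{lm}\label{lm_lasso}
For every play $\rho$, there is a lasso $\tilde\rho$ of length at most $2n^2$, with the same first vertex, such that:
\begin{enumerate}
\item $\Inf(\tilde\rho)=\Inf(\rho)$;
\item for each history $\tilde g$ that is a prefix of $\tilde\rho$, some prefix $g$ of $\rho$ satisfies $\last(g)=\last(\tilde g)$ and $\Occ(g)=\Occ(\tilde g)$.
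\end{enumerate}
\end{lm}

\begin{proof}
Let $p_k=(\rho_k,\Occ(\rho_0\cdots\rho_k))$, and let $H$ be the graph formed by the pairs $p_k$ and the arcs $p_kp_{k+1}$. The second components form a chain of nonempty subsets of $V$, so $H$ has at most $n^2$ nodes. The set $R$ of pairs that occur infinitely often contains exactly one pair for each vertex of $\Inf(\rho)$. The sequence $(p_k)$ eventually stays in $R$, so any two pairs of $R$, equal or not, are joined within $R$ by a walk that has between $1$ and $n$ arcs. Hence some closed walk with between $1$ and $n^2$ arcs visits exactly the pairs of $R$.

Follow a shortest path from $p_0$ to that closed walk, and then go around it forever. The first components form a lasso $\tilde\rho$ of length at most $2n^2$ that satisfies item~1. Every arc of $H$ goes from a pair $(u,X)$ to a pair $(w,X\cup\{w\})$. Therefore, after a prefix $\tilde g$ of $\tilde\rho$, our walk is at the pair $(\last(\tilde g),\Occ(\tilde g))$. That pair is some $p_k$, which proves item~2.
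\end{proof}

\begin{thm}\label{thm_small}
In a parity game, the payoff of every SPE outcome is also the payoff of the outcome of a stable scheme with at most $2n^2(|E|+1)$ nodes.
\end{thm}

\begin{proof}
Turn the SPE into a stable scheme by Lemma~\ref{lm_spe}, and apply Lemma~\ref{lm_redirect} to each edge in turn. We obtain a stable scheme $\Sc$, with the same outcome, in which for each edge $e$ all the $e$-jumps lead to one node $t_e$. Call $q_0$ and the nodes $t_e$ the \emph{roots}. For each root $r$, let $\tilde\rho^{\,r}$ be the lasso that Lemma~\ref{lm_lasso} associates with the projection of the run of $r$.

The new scheme $\tilde\Sc$ has one node for each position of each of these lassos, and its steps follow the lassos. We write $\tilde r$ for the first node of the lasso of $r$, so that the run of $\tilde r$ projects to $\tilde\rho^{\,r}$. The initial node is $\tilde q_0$, and every $e$-jump leads to $\tilde t_e$. This scheme has the announced size, and its outcome has the required payoff by item~1 of Lemma~\ref{lm_lasso}.

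To prove that $\tilde\Sc$ is stable, let $\tilde\pi$ be an infinite $i$-path from an $i$-losing node, which lies on the lasso of some root $r$. By item~1, the node $r$ is $i$-losing in $\Sc$. By adding steps at the beginning of $\tilde\pi$, we may assume that it starts at $\tilde r$. Cut $\tilde\pi$ at all its jumps. Each piece is a prefix of the run of $\tilde s$ for some root $s$, or the whole of that run. Replace a finite piece by a prefix of the run of $s$ in $\Sc$ with the same last vertex and the same set of vertices, using item~2. Replace the infinite piece, if there is one, by the run of $s$.

If two pieces were linked by an $e$-jump, then the replacement of the first ends over the source of $e$, and the replacement of the second starts at $t_e$. So they are linked by an $e$-jump of $\Sc$, and the replacements form an infinite $i$-path $\pi$ of $\Sc$ from $r$. Each finite piece has kept its set of vertices, and the infinite piece has kept its set of recurring vertices, hence $\Inf(\pi)=\Inf(\tilde\pi)$. Player $i$ loses $\pi$ because $\Sc$ is stable, and therefore loses $\tilde\pi$.
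\end{proof}

\begin{ex}
Item~2 cannot be dropped. In Example~\ref{ex_redirect}, the run of the root $abab$ projects to $bcad^\omega$. The lasso $bad^\omega$ satisfies item~1, but using it would again allow Circle to produce $(ab)^\omega$.
\end{ex}

\subsection{Upper bound}

\begin{lm}\label{lm_np}
The SPE constrained existence problem in parity games is in $\NP$.
\end{lm}

\begin{proof}
Guess a scheme with at most $2n^2(|E|+1)$ nodes, and accept if it is stable and the payoff of its outcome lies between the thresholds. This is correct by Lemma~\ref{lm_spe} and Theorem~\ref{thm_small}.

Both tests take polynomial time. The payoff of a run is found by following steps until a node repeats. Next, for each player $i$, keep only the steps and the jumps that leave nodes over $V_i$, and give each node the color $\kappa_i$ of its vertex. Stability fails for $i$ exactly when some $i$-losing node can reach a node $q$ of even color that lies on a cycle with no smaller color. For each $q$, this is decided by two graph searches.
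\end{proof}

\section{Matching lower bound}\label{sec_lower}

For completeness, we recall the reduction of~\cite{GU,BRB22}. Let $\varphi=C_1\wedge\dots\wedge C_m$ be a conjunction of nonempty clauses, with indices taken modulo $m$. We write $\bar L$ for the negation of a literal $L$.

\begin{defi}[The game $G_\varphi$]
The players are \emph{Solver} and the literals that occur in $\varphi$. Solver controls the vertices $C_1,\dots,C_m$ and a vertex $\bot$, whose only edge is a loop. For each literal $L$ of $C_j$, player $L$ controls a vertex $(C_j,L)$, which has an edge from $C_j$ and edges to $C_{j+1}$ and to $\bot$. The initial vertex is $C_1$. Solver gives color $1$ to $\bot$, player $L$ gives color $1$ to the vertices $(C_j,\bar L)$, and all the other colors are $2$.
\end{defi}

\begin{lm}\label{lm_hard}
The formula $\varphi$ is satisfiable if and only if Solver wins the outcome of some SPE of $G_\varphi$.
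\end{lm}

\begin{proof}
Fix a valuation that satisfies $\varphi$. Let Solver always choose a true literal, let true literals always move to the next clause, and let false literals always move to $\bot$. From $\bot$, or from the vertex of a false literal, the play is absorbed in $\bot$: all the literals win, and Solver never has a choice. From any other vertex, the play visits only clauses and true literals: Solver and the true literals win, and the false literals never move. So this profile is an SPE, and Solver wins its outcome.

Conversely, let $\rho$ be an SPE outcome won by Solver, and let $A$ be the set of literals $L$ such that $\Inf(\rho)$ contains some vertex $(C_j,L)$. The play $\rho$ avoids $\bot$, so $A$ meets every clause. A player $L\in A$ could win by moving to $\bot$, and must therefore win $\rho$, which means that $\bar L\notin A$. Hence some valuation makes all the literals of $A$ true, and it satisfies $\varphi$.
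\end{proof}

\begin{thm}[\cite{BRB22}]\label{thm_main}
For parity games, the SPE constrained existence problem is $\NP$-complete. It is $\NP$-hard already for coB\"uchi games.
\end{thm}

\begin{proof}
Membership is Lemma~\ref{lm_np}. The coB\"uchi game $G_\varphi$ can be built in polynomial time. Take $\bar x$ equal to $1$ for Solver and to $0$ for the other players, and $\bar y$ equal to $1$ for all players. Lemma~\ref{lm_hard} then gives a reduction from \textsc{Sat}.
\end{proof}

\end{document}
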